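# Universality and slow convergence to second-order stationary minimizers in group penalized Student's $t$-regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pan, Wu and Yang bound the convergence rate of their inexact regularized proximal Newton method (IRPNM) in terms of a Kurdyka–Łojasiewicz (KL) exponent $\theta$, or of the order $q$ of an error bound at second-order stationary points. We determine how bad these quantities can be for group penalized Student's $t$-regression, one of their test problems. With $m$ observations, one can always take $1-\theta=1/(2\cdot12^m+1)$. Conversely, for large $m$ there are instances, with at most $m$ unknowns and groups of size at most three, whose unique global minimizer is second-order stationary and forces $1-\theta,\,q\le2^{-\Omega(m)}$. For each fixed regularization power $\varrho\in[0,1)$, on a suitable such instance and from an open set of starting points, IRPNM converges no faster than $k^{-2^{-\Omega(m)}}$. For $\varrho=0$ the worst-case rate is therefore $k^{-2^{-\Theta(m)}}$. The construction also shows that every nonempty compact semialgebraic set is the homeomorphic image, under an affine map, of the solution set of an instance.

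## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\nu,\lambda>0$, and let $\{1,\dots,n\}$ be partitioned into groups $J$. Group penalized Student's $t$-regression is the problem

$$
\min_{x\in\mathbb R^n}F(x):=\psi(Ax-b)+\lambda\sum_J\|x_J\|\quad\text{with}\quad\psi(u):=\sum_{i=1}^m\log(1+u_i^2/\nu).\tag{1}
$$

We write $f$ for the first term of $F$ and $g$ for the second. The loss protects the fit against heavy-tailed noise, and the penalty selects groups of variables.

Problem (1) is a test problem for the IRPNM of Liu, Pan, Wu and Yang [13]. Their rates are conditional on a KL exponent or an error bound. This paper asks what can be guaranteed from the form of (1) alone.

### 1.1 Related works

For convex $f$, Yue, Zhou and So [19] and Mordukhovich et al. [15] proved superlinear convergence of regularized proximal Newton methods under error bounds. The work [13] treats nonconvex losses, regularizing with the $\varrho$th power of the KKT residual. For $\varrho=0$ it obtains linear or sublinear rates from the KL exponent. For $\varrho\in(0,1)$ it obtains a superlinear rate from an error bound of order $q>\max\{\varrho,1/(1+\varrho)\}$ relative to the second-order stationary points, those at which $\nabla^2\psi\succeq0$. In its experiments on (1) with nontrivial groups, every computed limit is second-order stationary and the method is fast. Vom Dahl and Kanzow [18] removed the line search, and Lee and Wright [10] enlarged the admissible range of $q$. Both still assume an error bound of order above $1/2$ for their superlinear rates.

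If the loss is strongly convex with Lipschitz gradient, the group penalty gives an error bound of order $1$ (Tseng [17]), and hence KL exponent $1/2$ (Li and Pong [12]). Exponents for nonconvex matrix models were recently computed in [6, 8]. For polynomials and Nash functions, $1/(1-\theta)$ is at most exponential in the number of variables when the degree is fixed [4, 16], and chains of equations $t_{i+1}=t_i^d$ show that exponential growth occurs (see Kollár [9]). None of these results covers (1), whose loss is neither convex nor semialgebraic.

Two questions remain. What is the worst KL exponent of (1)? Does convergence to a second-order stationary point, or even to a unique global minimizer of that kind, by itself ensure a reasonable rate?

### 1.2 Our contributions

We first construct instances of (1) whose minimizers fill a curve that computes $t\mapsto t^d$. From these we obtain a universality theorem in the spirit of Mnëv [14]. With groups of size at most three, the solution set can be mapped affinely and homeomorphically onto any prescribed nonempty compact semialgebraic set (Theorem 3.1).

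We then answer both questions. Every instance has KL exponent $1-1/(2\cdot12^m+1)$, whatever $n$ and the groups are (Theorem 4.1). Up to the base of the exponential, this is attained at a unique global minimizer that is second-order stationary (Theorem 4.2). For each fixed $\varrho\in[0,1)$ there is such an instance on which IRPNM, started in a suitable open set, is no faster than $k^{-2^{-\Omega(m)}}$. This holds however accurately the subproblems are solved, and it matches the upper bound when $\varrho=0$. The proof uses only two descent inequalities, so it also covers regularized methods of any fixed order that satisfy the usual decrease and relative error conditions.

The chain $t_{i+1}=t_i^d$ is classical. Our task is to realize it exactly, as a set of minimizers, using only positive sums of one fixed loss and Euclidean norms.

### 1.3 Notation

Put $\phi(u):=\log(1+u^2)$, so that $\phi''(u)\ge0$ exactly when $|u|\le1$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. A box is a product of nondegenerate compact intervals.

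If $F$ has data $(A,b)$ and $\nu=\lambda=1$, then $F(\lambda\,\cdot)$ is the instance with data $(\lambda\sqrt\nu A,\sqrt\nu b)$ and parameters $\nu,\lambda$. This rescaling affects only constants below, so we take $\nu=\lambda=1$.

## 2 Preliminaries

### 2.1 Stationary points, error bounds and KL property

Let $\mathcal S^*:=\{x:0\in\partial F(x)\}$. As in [13], the set of second-order stationary points is

$$
\mathcal X^*:=\{x\in\mathcal S^*:\nabla^2\psi(Ax-b)\succeq0\}=\{x\in\mathcal S^*:\|Ax-b\|_\infty\le1\}.
$$

The KKT residual is $r(x):=\|R(x)\|$, where $R(x):=x-\operatorname{prox}_g(x-\nabla f(x))$. Since $r(x)\le\operatorname{dist}(0,\partial F(x))$, it is bounded on $\mathbb R^n$. Near a stationary point with no zero group we have $R(x)=\nabla f(x)+\nabla g(x-R(x))$, and hence $r\asymp\|\nabla F\|$.

An *error bound of order $q$* holds at $\bar x\in\mathcal S^*$ if $\operatorname{dist}(x,\mathcal S^*)\le Cr(x)^q$ near $\bar x$. The bound relative to $\mathcal X^*$ assumed in [13] implies this one. The function $F$ has *KL exponent* $\theta\in[0,1)$ at $\bar x$ if

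$$
\operatorname{dist}(0,\partial F(x))\ge c\,(F(x)-F(\bar x))^\theta
$$

for all $x$ near $\bar x$ with $F(x)>F(\bar x)$. We use two known consequences.

* **(K1)** If $\bar x$ is a local minimizer and $\theta\ge1/2$, an error bound of order $(1-\theta)/\theta$ holds at $\bar x$ [13, Lemma 2.1 and Proposition 2.2(ii)].
* **(K2)** If $\bar x$ is a strict local minimizer, then $F(x)-F(\bar x)\ge c\|x-\bar x\|^{1/(1-\theta)}$ near $\bar x$ (see [8, Fact 2.5]).

### 2.2 IRPNM and descent sequences

Fix $a_1\ge1$, $a_2>0$, $\varrho\in[0,1)$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. At $x^k$, IRPNM sets $\mu_k:=a_2r(x^k)^\varrho$ and

$$
G_k:=\nabla^2f(x^k)+a_1[-\lambda_{\min}(\nabla^2\psi(Ax^k-b))]_+A^\top A+\mu_kI.
$$

It computes an approximate minimizer $d^k$ of

$$
d\mapsto\langle\nabla f(x^k),d\rangle+\tfrac12d^\top G_kd+g(x^k+d)-g(x^k)
$$

that gives a nonpositive value and passes the residual test of [13, Section 3]. The step size $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^k)-F(x^k+\alpha d^k)\ge\sigma\alpha\mu_k\|d^k\|^2$. The next iterate is the better of $x^k+\alpha_kd^k$ and $x^k+d^k$. We take the stopping tolerance to be zero.

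For (1), $F$ is coercive and $\|G_k\|$ is bounded independently of $x^k$. The following facts are therefore available from [13].

* **(A1)** $c\,r(x^k)\le\|d^k\|\le C\,r(x^k)^{1-\varrho}$, with constants independent of $x^0$, and all cluster points are stationary (Remark 3.1(c), Proposition 3.1 and its proof).
* **(A2)** If $\varrho=0$ and $F$ has KL exponent $\theta\in(1/2,1)$ everywhere, the iterates converge to a stationary point at the rate $O(k^{-(1-\theta)/(2\theta-1)})$ (Theorem 4.2).

**Definition 2.1.** A sequence $\{x^k\}$ with step lengths $h_k:=\|x^{k+1}-x^k\|$ is a *$(\varrho,a)$-descent sequence*, where $a>0$, if for all $k$

$$
F(x^k)-F(x^{k+1})\ge a\,h_k^{2/(1-\varrho)},\tag{2}
$$

$$
F(x^k)-F(x^{k+1})\ge a\min\{r(x^k),r(x^{k+1})\}^{1+\varrho}\,h_k.\tag{3}
$$

**Lemma 2.1.** *For every instance of (1) and every choice of parameters, there is $a>0$ such that all runs of IRPNM are $(\varrho,a)$-descent sequences.*

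**Proof.** The Hessian of $f$ is globally Lipschitz, and $G_k-\mu_kI$ dominates both $0$ and $\nabla^2f(x^k)$. For $\alpha\in[0,1]$, convexity of $g$ and the sign of the model value give

$$
\begin{aligned}
F(x^k+\alpha d^k)-F(x^k)&\le-\tfrac\alpha2\langle d^k,G_kd^k\rangle+\tfrac{\alpha^2}2\langle d^k,\nabla^2f(x^k)d^k\rangle+C\alpha^3\|d^k\|^3\\
&\le-\tfrac\alpha2\mu_k\|d^k\|^2+C\alpha^3\|d^k\|^3.
\end{aligned}
$$

Thus $\alpha_k\ge c\min\{1,(\mu_k/\|d^k\|)^{1/2}\}$. By (A1) and the boundedness of $r$,

$$
F(x^k)-F(x^{k+1})\ge c\min\{r(x^k)^{1+\varrho},r(x^k)^{(1+3\varrho)/2}\}\|d^k\|\ge c\,r(x^k)^{1+\varrho}\|d^k\|.
$$

Since $h_k\le\|d^k\|\le Cr(x^k)^{1-\varrho}$, both (2) and (3) follow. $\square$

**Remark 2.1.** Suppose that $F(x^k)-F(x^{k+1})\ge ch_k^{p+1}$ and $r(x^{k+1})\le Ch_k^p$ for some $p\ge1$. These are the usual estimates for proximal gradient methods ($p=1$, cf. [1]) and for regularized methods of order $p$ (cf. [2]). As $r$ is bounded, they imply (2) and (3) with $\varrho=(p-1)/(p+1)$.

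### 2.3 Templates

It is convenient to allow unpenalized variables and a linear term. A *template* is a function

$$
H(w)=\sum_{i=1}^{m'}\phi(\ell_i(w))+\sum_J\|w_J\|+\ell_0(w),\qquad w\in\mathbb R^p,
$$

where the $\ell_i$ are affine and the $J$ are disjoint triples of indices, not necessarily covering $\{1,\dots,p\}$. A point $w$ is *admissible* if all $w_J\ne0$ and $|\ell_i(w)|\le1$ for all $i\ge1$. The next lemma turns local minimizers of a template into global minimizers of (1).

**Lemma 2.2.** *Let $H$ be a template that is nonnegative on a neighborhood of a box $B$ and vanishes somewhere in $B$. There is an instance of (1) with $m\le m'+2p+1$, $n\le3p+1$ and groups of size one or three, together with affine coordinates $(w,y)$ on $\mathbb R^n$, such that:*

**(i)** *$\operatorname{argmin}F=\{(w,0):w\in B,\ H(w)=0\}$.*

**(ii)** *If $\bar w\in\operatorname{int}B$ is an admissible zero of $H$, then $(\bar w,0)$ belongs to $\mathcal X^*$ and has no zero group. Near this point $F=\min F+H(w)+Y(y)$, where $Y$ is analytic, $Y(0)=0$, $\nabla Y(0)=0$ and $\nabla^2Y(0)\succ0$.*

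**Proof.** Write $B=\{w:\max_i|v_i(w_i)|\le1\}$ with affine $v_i$, and put $\epsilon(w):=(\max_i|v_i(w_i)|-1)_+$. Since $H$ is globally Lipschitz, there are $L,\delta>0$ such that $H\ge-L\epsilon$ everywhere and $H\ge0$ where $\epsilon\le\delta$. Fix $S>L$ with $S+\ell_0>0$ on $B$.

Keep the triples $w_J$ as groups, and add singleton groups $\sigma_0$ and $\sigma_i^\pm$ for $1\le i\le p$. Put

$$
y_0:=\sigma_0-S-\ell_0(w),\qquad y_i:=\sigma_i^++\sigma_i^--S,\qquad y_i':=\sigma_i^+-\sigma_i^--Sv_i(w_i).
$$

If $i$ lies in no triple, $w_i$ is not a separate unknown and is defined by $y_i'=0$. Let $y$ collect all $y_i$ and the remaining $y_i'$. Then $(w,y)$ is an affine coordinate system.

For $K>1$, let $\kappa\in(0,1/K]$ solve $K\phi'(\kappa)=1$. The function

$$
F:=H(w)-\ell_0(w)+|\sigma_0|+\sum_{i=1}^p(|\sigma_i^+|+|\sigma_i^-|)+\sum_{i=0}^p\phi(Ky_i-\kappa)+\sum_i\phi(Ky_i')
$$

is an instance of (1). With $F^*:=(p+1)(S+\phi(\kappa))$, it equals $F^*+H(w)+Y(y)+P$. Here $P\ge0$ is the sum of $|\sigma|-\sigma$ over the singleton groups, and

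$$
Y(y):=\sum_{i=0}^p[\phi(Ky_i-\kappa)+y_i-\phi(\kappa)]+\sum_i\phi(Ky_i').
$$

Suppose that $F\le F^*$ at some point. Each summand of (1) is nonnegative, so all arguments of $\phi$ are bounded independently of $K$. In particular $\|y\|\le C/K$. The function $u\mapsto\phi(u)+u/K$ has critical points $-1/\kappa$ and $-\kappa$, and the latter is its unique minimizer on $[-1/\kappa,\infty)$. Hence, for large $K$, $Y(y)\ge0$ with equality only if $y=0$.

Moreover, $2\sigma_i^\pm=S(1\pm v_i(w_i))+y_i\pm y_i'$, so $P\ge S\epsilon(w)-C/K$. It follows that $(S-L)\epsilon(w)\le C/K$. For large $K$ this gives $\epsilon(w)\le\delta$, and so $H(w)\ge0$. Therefore $H=Y=P=0$, which forces $y=0$ and $w\in B$. Conversely, $F=F^*$ at every point listed in (i). This proves (i).

In (ii), all singleton groups are positive near $(\bar w,0)$, so $P=0$ there. The new arguments of $\phi$ equal $-\kappa$ or $0$, where $\phi''>0$. The assertions follow. $\square$

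## 3 Instances with curved solution sets

We shall use the classical identity for the Cauchy likelihood of two observations:

$$
\phi(s+z)+\phi(s-z)=2\log(2s)+\phi\Big(\frac{z^2+1-s^2}{2s}\Big)\qquad(s>0).\tag{4}
$$

Minimizing over $z$ produces the concave function $2\log(2s)$ on $s\ge1$. At $(s,z)=(1,0)$ both observations sit at the inflection point of $\phi$, which is compatible with second-order stationarity. The next lemma balances nine such logarithms exactly against eight norms along a curve.

**Lemma 3.1.** *There are affine functions $s_1,\dots,s_9$ of $\zeta=(x_0,\dots,x_7,\hat\gamma,\hat R)\in(\mathbb R^3)^8\times\mathbb R^2$ and a rational curve $\zeta(t)$, defined near $t=0$, with the following properties.*

**(i)** *$s_j(\zeta(0))=1$ and $(s_j\circ\zeta)'(0)>0$ for all $j$. Also $\hat\gamma(0)=1$ and all $x_J(0)\ne0$.*

**(ii)** *$x_0(t)$ is a positive multiple of $(1+t^2,1-t^2,2t)$.*

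**(iii)** *The following function and its gradient vanish on the curve:*

$$
L(\zeta):=2\sum_{j=1}^9\log s_j(\zeta)+14\phi(\hat\gamma)+\sum_{J=0}^7\|x_J\|-\hat R-14\log2.
$$

**Proof.** *Step 1: a space of functions on an ellipse.* For small $\varepsilon>0$, put $\gamma:=u+v-1+\varepsilon(u-v)$ and consider the plane curve $2uv=1+\gamma^2$. Its equation can be rewritten as

$$
(1+\varepsilon)^2(u-1)^2+(1-\varepsilon)^2(v-1)^2-2\varepsilon^2(u-1)(v-1)=2\varepsilon(v-u).
$$

This is an ellipse of diameter $O(\varepsilon)$ that passes through $(1,1)$ with tangent direction $(1,1)$. Parametrize it as an affine image of $(\cos\alpha,\sin\alpha)$, with $u(0)=v(0)=1$ and $u'(0)=v'(0)<0$. From now on $u,v,\gamma$ are functions of $\alpha$.

Let $\mathcal V$ be the nine-dimensional space of functions $P/(uv)$, where $P$ is a real trigonometric polynomial of degree at most four. It contains $1$, $\cos$, $\sin$, $\phi'(\gamma)=\gamma/(uv)$ and $\gamma\phi'(\gamma)$.

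Let $p_1,\dots,p_9$ be the functions $u^iv^l/(uv)$ with $i,l\ge0$ and $i+l\in\{3,4\}$. They form a basis of $\mathcal V$. Indeed, a polynomial in $u,v$ that vanishes on the ellipse is divisible by $1+\gamma^2-2uv$, which is nonzero at the origin. If the polynomial has only terms of degrees three and four, the quotient has degree at most two and vanishes to order three at the origin, so it is zero.

The product of the $p_j$ is $(uv)^7$. Hence

$$
\sum_j\log p_j=7(\phi(\gamma)-\log2).\tag{5}
$$

*Step 2: a positive element.* For a fixed angle $\alpha$, let $\mathcal V_\alpha$ be the seven-dimensional subspace of functions that vanish at $\alpha$ together with their derivative. Define

$$
D_\alpha:=2\sum_j\Big(\frac{p_j}{p_j(\alpha)}-1\Big)+14(\gamma(\alpha)-\gamma)\phi'(\gamma)\in\mathcal V.
$$

By (5),

$$
D_\alpha=2\sum_j\Big(\frac{p_j}{p_j(\alpha)}-1-\log\frac{p_j}{p_j(\alpha)}\Big)+14\big[\phi(\gamma)-\phi(\gamma(\alpha))+(\gamma(\alpha)-\gamma)\phi'(\gamma)\big].
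$$

Thus $D_\alpha\in\mathcal V_\alpha$. For $\alpha=0$ the square bracket is $O(|\gamma-1|^3)$, because $\phi''(1)=0$. All terms of the sum are nonnegative, and $u,v$ are among the $p_j$. So we may fix $\varepsilon$ so small that $D_0\ge\frac12[(u-1)^2+(v-1)^2]$ on the whole ellipse. Then $D_0$ lies in the cone

$$
\mathcal K:=\{e\in\mathcal V_0:e\ge c(1-\cos)\text{ for some }c>0\}.
$$

This cone is open in $\mathcal V_0$, since each element of $\mathcal V_0$ is $O(1-\cos)$.

*Step 3: unit vector fields.* Put $n_0:=(1,\cos,\sin)/\sqrt2$ and $e_0:=1-\langle n_0(0),n_0\rangle=(1-\cos)/2$. Choose a constant $R_0>0$ with $D_0-R_0e_0\in\mathcal K$. By openness, this element is a combination with positive coefficients of a basis $e_1,\dots,e_7$ of $\mathcal V_0$ contained in $\mathcal K$. Scale the basis so that $0\le e_J\le1$.

The function $(uv)^2e_J(2-e_J)$ is a nonnegative trigonometric polynomial of degree at most eight. By the Fejér–Riesz theorem it equals $|Q_J|^2$, where $Q_J$ is a complex trigonometric polynomial with frequencies in $\{-4,\dots,4\}$. Thus

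$$
n_J:=\Big(1-e_J,\ \frac{\operatorname{Re}Q_J}{uv},\ \frac{\operatorname{Im}Q_J}{uv}\Big)\qquad(1\le J\le7)
$$

has unit length, has coordinates in $\mathcal V$, and satisfies $n_J(0)=(1,0,0)$.

The functions $1-\langle n_J(\alpha),n_J\rangle=\frac12\|n_J-n_J(\alpha)\|^2$ belong to $\mathcal V_\alpha$ and equal $e_J$ when $\alpha=0$. For small $\alpha$, those with $J\ge1$ therefore form a basis of $\mathcal V_\alpha$. Consequently

$$
D_\alpha=\sum_{J=0}^7R_J(\alpha)\big(1-\langle n_J(\alpha),n_J\rangle\big),\tag{6}
$$

with $R_0(\alpha)\equiv R_0$ and all $R_J(\alpha)>0$. By Cramer's rule the $R_J$ are rational in $t:=\tan(\alpha/2)$.

*Step 4: the curve.* Define the affine functions $s_j$ by expanding in the basis $\{p_j\}$:

$$
2\sum_js_j(\zeta)\,p_j=18+\hat R+14(\gamma-\hat\gamma)\phi'(\gamma)-\sum_J\langle x_J,n_J\rangle.\tag{7}
$$

Let $\zeta(t)$ be given by $x_J=R_J(\alpha)n_J(\alpha)$, $\hat\gamma=\gamma(\alpha)$ and $\hat R=\sum_JR_J(\alpha)$. At this point, (6) shows that the right side of (7) is $2\sum_jp_j/p_j(\alpha)$. Hence $s_j(\zeta(t))=1/p_j(\alpha)$.

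The logarithmic derivative of $u^iv^l/(uv)$ at $0$ is $(i+l-2)u'(0)<0$. This gives (i), and (ii) follows from the choice of $n_0$. Equation (5) gives $L(\zeta(t))=0$. Finally, evaluate (7) at $\alpha$ and differentiate in $\zeta$. At $\zeta(t)$ we obtain

$$
2\sum_j\frac{ds_j}{s_j}=d\hat R-14\phi'(\hat\gamma)\,d\hat\gamma-\sum_J\Big\langle dx_J,\frac{x_J}{\|x_J\|}\Big\rangle,
$$

which says that $\nabla L(\zeta(t))=0$. $\square$

The points of this curve may be saddle points. To make them minimizers we split $x_0$ into many vectors. The triangle inequality then rewards parallel pieces, and parallelism encodes multiplication by $t$.

**Proposition 3.1.** *For each integer $d\ge2$ there are a template $H_d(\xi,z)$ with $z\in\mathbb R^9$, an analytic curve $\xi(t)$, and affine functions $T,T_d,s_1,\dots,s_9$ of $\xi$ such that $(\xi(0),0)$ is admissible and, near this point,*

$$
H_d(\xi,z)=E(\xi)+\sum_{j=1}^9\phi\Big(\frac{z_j^2+1-s_j(\xi)^2}{2s_j(\xi)}\Big).\tag{8}
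$$

*They have the following properties.*

**(i)** *$E$ is analytic, $E$ and $\nabla E$ vanish on the curve, and $\nabla^2E(\xi(0))$ is positive semidefinite with kernel $\mathbb R\xi'(0)$.*

**(ii)** *$T(\xi(t))=t$ and $T_d(\xi(t))=t^d$.*

**(iii)** *$s_j(\xi(0))=1$ and $(s_j\circ\xi)'(0)>0$ for all $j$.*

**Proof.** Let $Q$ be a common denominator of $\zeta(t)$ with $Q(0)=1$, and put $\eta_i(t):=t^i/Q(t)$. For a sufficiently large integer $N_0$, the functions $\zeta(t)-\zeta(0)$, $t$ and $t^d$ are linear combinations of $\eta_1(t),\dots,\eta_{N_0}(t)$. Write $\zeta(t)=\zeta(0)+\sum_i\eta_i(t)\zeta_i$.

Let $\xi$ consist of vectors $b_i^\pm\in\mathbb R^3$ for $1\le i\le N_0$, the variables $x_1,\dots,x_7,\hat\gamma,\hat R$, and scalars $\eta_1,\dots,\eta_{N_0+2}$. Setting $x_0:=\sum_i(b_i^++b_i^-)$ makes $\zeta$ a linear function of $\xi$. Put

$$
E_0(\xi):=L(\zeta)+P(\xi),\qquad P(\xi):=\sum_i(\|b_i^+\|+\|b_i^-\|)-\|x_0\|\ge0.
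$$

Let $W$ be the linear isomorphism $(c_0,c_1,c_2)\mapsto(c_0+c_2,c_0-c_2,2c_1)$. For $K>0$, define an affine subspace $\mathcal Z_K$ by

$$
\zeta=\zeta(0)+\sum_{i=1}^{N_0}\eta_i\zeta_i,\qquad b_i^\pm=\frac{x_0}{2N_0}\pm K\,W(\eta_i,\eta_{i+1},\eta_{i+2}).\tag{9}
$$

The vector $\eta$ is a coordinate system on $\mathcal Z_K$. Let $\xi(t)$ be the point with coordinates $\eta(t)$. Then (iii) holds, and (ii) holds for suitable linear forms $T,T_d$ in $\eta$.

By Lemma 3.1(ii), for small $t$ all $b_i^\pm(t)$ are positive multiples of $W(1,t,t^2)$. Thus the nonnegative function $P$ is smooth near the curve and vanishes on it. It follows that $E_0$ and $\nabla E_0$ vanish on the curve, and so $\nabla^2E_0(\xi(0))\xi'(0)=0$.

Consider the Hessian of $E_0|_{\mathcal Z_K}$ at $\eta=0$. The contribution of $L$ is independent of $K$ and annihilates $\eta'(0)=(1,0,\dots,0)$. It is therefore a fixed quadratic form in $\eta_2,\dots,\eta_{N_0+2}$. Let $\Pi$ be the orthogonal projection onto $W(1,0,0)^\perp$. The second-order Taylor term of $P|_{\mathcal Z_K}$ is

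$$
\frac{2N_0K^2}{\|x_0(0)\|}\sum_{i=1}^{N_0}\|\Pi W(\eta_i,\eta_{i+1},\eta_{i+2})\|^2\ \ge\ cK^2\sum_{i=2}^{N_0+2}\eta_i^2,
$$

with $c$ independent of $K$. Fix $K$ so large that the Hessian of $E_0|_{\mathcal Z_K}$ is positive definite modulo $\mathbb R\xi'(0)$.

Now put $E:=E_0+\sum_\ell\phi(K'\ell)$, where $\ell$ runs over the scalar affine equations in (9). The new terms vanish to second order on the curve, and they add $2K'^2\sum_\ell(d\ell)^2$ to the Hessian. On the quotient by $\mathbb R\xi'(0)$, the Hessian of $E_0$ is positive definite on the kernel of this added form. Hence (i) holds for large $K'$.

Define $H_d$ near $(\xi(0),0)$ by (8). The terms $\pm\|x_0\|$ cancel, and (4) replaces the logarithms by the terms $\phi(s_j\pm z_j)$ and a constant. So $H_d$ is the restriction of a template. At $(\xi(0),0)$ its triples are nonzero and every argument of $\phi$ is $0$ or $1$. $\square$

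By (i), (ii) and Taylor's formula about points of the curve,

$$
E(\xi)\asymp\|\xi-\xi(T(\xi))\|^2\quad\text{near }\xi(0).\tag{10}
$$

**Theorem 3.1.** *For every nonempty compact semialgebraic set $\Omega\subset\mathbb R^p$, there are an instance of (1) with groups of size one or three and an affine map $\mathbb R^n\to\mathbb R^p$ that restricts to a homeomorphism from $\operatorname{argmin}F$ onto $\Omega$.*

**Proof.** A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities [3, Theorem 2.7.2]. Thus $\Omega=\{\max_i\min_jP_{ij}\ge0\}$ for some polynomials $P_{ij}$. This function can be evaluated by affine operations, squarings and absolute values. Let $o_1,\dots,o_l$ list the inputs and all intermediate results.

Write each relation $o_j=|o_i|$ as $o_j^2=o_i^2$, $o_j\ge0$. Then $\Omega$ is the bijective projection of a compact set $\Omega'\subset[-C,C]^l$. This set is defined by equations that are affine in the $o_i$ and $o_i^2$, and by constraints $o_i\ge0$ for $i$ in some index set $I$.

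Take $d=2$ and $B_1:=\{\|\xi-\xi(0)\|_\infty\le\delta\}\times[0,\delta]^9$ with $\delta$ small. By (8) and (10), $H_2\ge0$ near $B_1$. Its zeros in $B_1$ have the form $\xi=\xi(t)$, $z_j=(s_j^2-1)^{1/2}$, and so are determined by $t=T(\xi)$. By Proposition 3.1(iii), every $t$ in some interval $[0,t_1]$ with $t_1>0$ occurs.

Add $l$ copies $H_2(\xi^i,z^i)$, and set $o_i:=C(2T(\xi^i)/t_1-1)$. On the zero set, $o_i^2$ is an affine function of $T(\xi^i)$ and $T_2(\xi^i)$. Each equation of $\Omega'$ thus becomes an affine equation $\ell=0$, and we add the term $\phi(\ell)$. For $i\in I$ we also add $\phi(o_i'-o_i)$ with a new variable $o_i'$.

The resulting template is nonnegative near the box $B_1^l\times[0,C]^I$, and its zeros in this box correspond bijectively to $\Omega'$. Lemma 2.2(i) gives an affine map that is a bijection from the compact set $\operatorname{argmin}F$ onto $\Omega$, hence a homeomorphism. $\square$

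## 4 Worst-case convergence analysis

### 4.1 Upper bounds

We need an effective Łojasiewicz inequality for functions with rational gradient. Its proof, given in Appendix A, follows the normalized blow-up approach of Lejeune-Jalabert and Teissier [11], with a degree count of the kind used by Ein and Lazarsfeld [5].

**Lemma 4.1.** *Let $\Phi$ be holomorphic near $\bar z\in\mathbb C^p$. Suppose that $\partial_i\Phi=P_i/Q_i$, where $P_i,Q_i$ are polynomials of degree at most $D_i$, with $D_i\ge1$ and $Q_i(\bar z)\ne0$. Then, for every integer $M\ge\prod_iD_i$,*

$$
|\Phi(z)-\Phi(\bar z)|\le C\|\nabla\Phi(z)\|^{1+1/M}\quad\text{near }\bar z.
$$

**Theorem 4.1.** *Put $M:=2\cdot12^m$. For every instance of (1):*

**(i)** *$F$ has KL exponent $M/(M+1)$ at every point.*

**(ii)** *An error bound of order $1/M$ holds at every local minimizer.*

**(iii)** *Every run of IRPNM with $\varrho=0$ converges to a stationary point at the rate $O(k^{-1/(M-1)})$.*

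**Proof.** Parts (ii) and (iii) follow from (i), (K1) and (A2). To prove (i), define for each set $I$ of groups

$$
\Phi_I(u,p,t):=\psi(u)-\langle p,u+b\rangle+\frac12\sum_{J\in I}t_J\big(1-\|A_J^\top p\|^2\big),
$$

where $A_J$ is the block of columns indexed by $J$. Its partial derivatives are rational, of degree at most three for the $u_i$ and at most two for the other variables. If $|I|\le m+1$, Lemma 4.1 therefore applies at every real point with $M=3^m2^{2m+1}=2\cdot12^m$.

Let $x$ lie in a bounded set, let $w\in\partial F(x)$, and let $I$ be the set of nonzero groups of $x$. Put $u:=Ax-b$, $p:=\nabla\psi(u)$ and $t_J:=\|x_J\|$. For $J\in I$ we have $w_J=A_J^\top p+x_J/t_J$. Direct substitution gives

$$
\Phi_I=F(x)-\tfrac12\sum_{J\in I}t_J\|w_J\|^2,\qquad\nabla_u\Phi_I=0,\qquad\nabla_p\Phi_I=-\sum_{J\in I}t_JA_Jw_J,\qquad\partial_{t_J}\Phi_I=O(\|w\|).
$$

For fixed $(u,p)$, both $\Phi_I$ and $\nabla_p\Phi_I$ depend on $t$ only through $\sum_Jt_J(A_JA_J^\top p,1)\in\mathbb R^{m+1}$. By Carathéodory's theorem for cones, we can preserve this vector while replacing $t$ by a nonnegative vector supported on at most $m+1$ groups of $I$. We obtain a set $I$ with $|I|\le m+1$ and a point $z=(u,p,t)$ in a bounded set such that

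$$
\Phi_I(z)=F(x)+O(\|w\|^2),\qquad\nabla\Phi_I(z)=O(\|w\|).\tag{11}
$$

If (i) fails at $\bar x$, there are $x^k\to\bar x$ with $F(x^k)>F(\bar x)$ and $w^k\in\partial F(x^k)$ such that $\|w^k\|^{1+1/M}=o(F(x^k)-F(\bar x))$. In particular $w^k\to0$. Along a subsequence, $I$ is fixed and $z^k\to\bar z$. By (11), $\Phi_I(\bar z)=F(\bar x)$. Lemma 4.1 and (11) now give $F(x^k)-F(\bar x)=O(\|w^k\|^{1+1/M})$, a contradiction. $\square$

### 4.2 Lower bounds at a second-order stationary minimizer

Fix integers $d,l\ge2$ and put $N:=2d^l$. With $l$ copies of the template in Proposition 3.1, define

$$
H:=\sum_{i=1}^lH_d(\xi^i,z^i)+\sum_{i=1}^{l-1}\phi\big(T(\xi^{i+1})-T_d(\xi^i)\big)+\phi\big(T_d(\xi^l)\big).\tag{12}
$$

The point with all $\xi^i=\xi(0)$ and all $z^i=0$ is an admissible zero of $H$, and $H\ge0$ nearby. Apply Lemma 2.2 with a sufficiently small box centered there. This yields an instance $F$ and a global minimizer $\bar x\in\mathcal X^*$ with no zero group. The instance has at most $C_dl$ observations and at most $C_dl$ unknowns, where $C_d$ depends only on $d$.

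Write $\Delta:=F-F(\bar x)$, and let $\tau:=T(\xi^1)$, an affine function of $x$ that vanishes at $\bar x$.

**Lemma 4.2.** *The point $\bar x$ is the unique global minimizer of $F$ and is isolated in $\mathcal S^*$. Near $\bar x$ the following hold.*

**(i)** *$\Delta\ge c\tau^N$.*

**(ii)** *For small $t>0$ there is a point $x(t)$ with $\tau=t$, $\Delta\le t^N$ and $\|x(t)-\bar x\|\asymp t^{1/2}$.*

**(iii)** *If $\tau>0$ and $2\tau^N\le\Delta\le3\tau^N$, then $r\ge c\Delta^{\frac12+\frac1{4d}}$.*

**Proof.** Put

$$
e^i:=\xi^i-\xi(\tau^{d^{i-1}}),\qquad\omega_{ij}:=(z_j^i)^2+1-s_j(\xi^i)^2,\qquad v:=(e,\omega,y).
$$

Here $e^1$ ranges over the kernel of the linear part of $T$. If the squares $(z_j^i)^2$ are regarded as independent variables, the map $(\xi,z^2,y)\mapsto(\tau,v)$ is a local analytic diffeomorphism. By (8) and Lemma 2.2(ii),

$$
\Delta=\Psi(\tau,v):=\Psi_0(\tau,v)+\phi\big(\tau^{N/2}+\ell(e^l)\big),
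$$

where $\ell$ is linear, $\Psi_0$ is analytic, and $\Psi_0$ and $\nabla\Psi_0$ vanish on $\{v=0\}$.

The form $\nabla_v^2\Psi_0(0,0)$ is a sum of positive semidefinite forms. A vector in its kernel has $\omega=0$, $y=0$ and $e^i=c_i\xi'(0)$ for some scalars $c_i$. The restriction on $e^1$ gives $c_1=0$. The middle sum in (12) gives $c_{i+1}=0$, because $t^d$ has zero derivative at $0$. The form is therefore positive definite. Near the origin we conclude that

$$
\Psi\asymp\|v\|^2+\tau^N,\qquad\Psi(\tau,0)\le\tau^N,\qquad\nabla_v^2\Psi\succeq cI.\tag{13}
$$

This proves (i). It also proves uniqueness, by Lemma 2.2(i), since $(\tau,v)=0$ forces $z=0$. By Theorem 4.1(i), stationary points near $\bar x$ have $\Delta=0$, so $\bar x$ is isolated in $\mathcal S^*$.

For (ii), take $\tau=t$ and $v=0$. Proposition 3.1(iii) shows that this corresponds to real values $z_j^i\asymp t^{d^{i-1}/2}$.

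Under the hypothesis of (iii), (13) gives $\|v\|=O(\tau^{d^l})$. Hence

$$
(z_j^i)^2=s_j\big(\xi(\tau^{d^{i-1}})\big)^2-1+O(\|v\|)\ge c\tau^{d^{l-1}}\ge c\Delta^{1/(2d)}.
$$

Strong convexity in $v$ gives $\|\nabla_v\Psi\|^2\ge c(\Psi(\tau,v)-\Psi(\tau,0))\ge c\Delta/2$. By the chain rule, $\|\nabla F\|\ge c\min_{i,j}|z_j^i|\,\|\nabla\Psi\|$. Since $r\asymp\|\nabla F\|$ near $\bar x$, (iii) follows. $\square$

Part (iii) prevents a descent sequence from reducing $\tau^N$ much faster than $\Delta$. This leads to the main lower bound.

**Theorem 4.2.** *Fix $\varrho\in[0,1)$. There is $c_\varrho>0$ such that, for every sufficiently large $m$, some instance of (1) with $m$ observations, $n\le m$ and groups of size one or three has the following properties.*

**(i)** *It has a unique global minimizer $\bar x$. This point belongs to $\mathcal X^*$ and is isolated in $\mathcal S^*$, and $F$ is analytic near it.*

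**(ii)** *Every KL exponent $\theta$ and every error bound order $q$ at $\bar x$ satisfy $1-\theta\le2^{-c_\varrho m}$ and $q\le2^{-c_\varrho m}$.*

**(iii)** *For every $a>0$ there is an open set $U$, with $\bar x$ in its closure, such that every $(\varrho,a)$-descent sequence starting in $U$ satisfies, for some $c>0$ and all $k\ge1$,*

$$
\|x^k-\bar x\|\ge c\,k^{-2^{-c_\varrho m}},\qquad F(x^k)-F(\bar x)\ge c\,k^{-4/(1-\varrho)}.\tag{14}
$$

**(iv)** *For IRPNM with power $\varrho$ and any choice of the other parameters, there is such an open set from which every run converges to $\bar x$ and satisfies (14).*

**Proof.** Put $\chi:=(1-\varrho)/4$, $d:=\lceil2/(1-\varrho)\rceil$ and $l:=\lfloor m/C_d\rfloor$. Take the instance above, and append zero rows to $(A,b)$ until there are $m$ observations. Since $2d\chi\ge1$, for large $m$ and a suitable $c_\varrho>0$ we have

$$
N\chi\ge d^{l-1}\ge\max\{2,\,2^{c_\varrho m}\}.\tag{15}
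$$

**(i)** This follows from Lemmas 2.2 and 4.2.

**(ii)** Near $\bar x$ the function $\Delta$ is smooth and nonnegative, so $r\le C\Delta^{1/2}$. At the points $x(t)$, an error bound of order $q$ gives $t^{1/2}\le Ct^{qN/2}$, whence $q\le1/N$. At the same points, (K2) gives $1-\theta\le1/(2N)$. Now use (15).

**(iii)** Let

$$
U:=\{x:\ \Delta(x)<\delta,\ \ \tau(x)>0,\ \ \Delta(x)<2\tau(x)^N\}.
$$

This set is open and contains $x(t)$ for small $t>0$. Since $F$ is coercive with a unique minimizer, the sublevel set $\{\Delta\le\delta\}$ shrinks to $\bar x$ as $\delta\downarrow0$. We take $\delta<1$ so small that Lemma 4.2 applies on this set and $\bar x$ is its only stationary point. The constants $C$ below do not depend on $\delta$.

Write $\Delta_k$ and $\tau_k$ for the values at $x^k$. By (2), $\Delta_k$ is nonincreasing and

$$
h_k\le C\Delta_k^{2\chi}\le C\Delta_k^\chi.\tag{16}
$$

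Let $\mathcal B$ be the set of points satisfying the hypothesis of Lemma 4.2(iii). Since $(1+\varrho)(\frac12+\frac1{4d})\le1-\chi$, we have $r^{1+\varrho}\ge c\Delta^{1-\chi}$ on $\mathcal B$.

We claim that for all $k$

$$
\tau_k>0\quad\text{and}\quad\Delta_k\le3\tau_k^N.\tag{17}
$$

Suppose that this holds up to index $k$. Let $j\le k$ be the last index with $\Delta_j<2\tau_j^N$, which exists because $x^0\in U$. Then $x^{j+1},\dots,x^k\in\mathcal B$. For $j<i<k$ we have

$$
h_i\le C(\Delta_i^\chi-\Delta_{i+1}^\chi).\tag{18}
$$

Indeed, if $\Delta_{i+1}<\Delta_i/2$, this follows from (16). Otherwise (3) gives $h_i\le C\Delta_i^{\chi-1}(\Delta_i-\Delta_{i+1})$, and (18) follows from the concavity of $s\mapsto s^\chi$.

Sum (18), and bound $h_j$ and $h_k$ by (16). With (15), this gives

$$
|\tau_{k+1}-\tau_j|\le C\Delta_j^\chi\le C\tau_j^{N\chi}\le C\tau_j^2.
$$

By Lemma 4.2(i), $\tau_j\le C\delta^{1/N}$. For small $\delta$ we therefore have $\tau_{k+1}>0$ and $3\tau_{k+1}^N\ge2\tau_j^N>\Delta_j\ge\Delta_{k+1}$. This proves (17).

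Put $\kappa:=2N\chi-1\ge N\chi$. By (16) and (17), $\tau_{k+1}\ge\tau_k(1-C\tau_k^\kappa)$. Since $\tau_k$ is uniformly small, $\tau_{k+1}^{-\kappa}\le\tau_k^{-\kappa}+C$. Hence

$$
\tau_k\ge c\,k^{-1/\kappa}\ge c\,k^{-1/(N\chi)}\qquad(k\ge1),
$$

where $c$ depends on $x^0$. Both bounds in (14) follow from (15), $\|x^k-\bar x\|\ge c\tau_k$ and $\Delta_k\ge c\tau_k^N$.

**(iv)** By Lemma 2.1, part (iii) applies to IRPNM. By (17), no iterate is stationary. By (A1), every cluster point is a stationary point in $\{\Delta\le\delta\}$, and so equals $\bar x$. $\square$

**Remark 4.1.** **(a)** By Theorems 4.1 and 4.2, three worst-case quantities over instances with $m$ observations are $2^{-\Theta(m)}$. They are the gap $1-\theta$, the error bound order at local minimizers, and the exponent of $1/k$ in the rate of IRPNM with $\varrho=0$. This remains true if one considers only unique global minimizers in $\mathcal X^*$.

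**(b)** The distinction between $\nabla^2\psi\succeq0$ and $\nabla^2\psi\succ0$ is decisive. If $\bar x\in\mathcal S^*$ and $\|A\bar x-b\|_\infty<1$, then $\psi$ agrees near $A\bar x-b$ with a strongly convex function with Lipschitz gradient. Tseng's error bound [17] then holds with $q=1$, and nearby stationary points lie in $\mathcal X^*$. Allowing residuals of absolute value exactly $1$ already produces the worst case in (a).

**(c)** The error bound hypothesis of [13, Theorem 4.3] cannot be dropped for (1), even when the limit is second-order stationary, isolated and globally optimal. By Remark 2.1, passing to a regularized method of any fixed higher order changes only the constants in (14).

## 5 Conclusions

With groups of size at most three, the solution sets of problem (1) realize every nonempty compact semialgebraic set up to homeomorphism. The worst KL exponent is $1-2^{-\Theta(m)}$, and second-order stationarity does not improve it. For IRPNM this gives a lower bound on the rate for every fixed $\varrho\in[0,1)$, with a matching upper bound for $\varrho=0$.

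We have not determined the base of the exponential, and our constructions use groups of size three. The hard instances are finely tuned, so they do not conflict with the fast convergence observed in [13] on random data.

## References

[1] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] D. D'Acunto and K. Kurdyka, *Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials*, Ann. Polon. Math., 87 (2005), pp. 51–61.

[5] L. Ein and R. Lazarsfeld, *A geometric effective Nullstellensatz*, Invent. Math., 137 (1999), pp. 427–448.

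[6] A. Elhishi, C. Roux and A. d'Aspremont, *Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization*, arXiv:2612.01289, 2026.

[7] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[8] C. Josz and W. Ouyang, *Computing Kurdyka–Łojasiewicz exponents via composition and symmetry*, arXiv:2602.22553, 2026.

[9] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[10] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[11] M. Lejeune-Jalabert and B. Teissier, *Clôture intégrale des idéaux et équisingularité*, Ann. Fac. Sci. Toulouse Math., 17 (2008), pp. 781–859.

[12] G. Li and T. K. Pong, *Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods*, Found. Comput. Math., 18 (2018), pp. 1199–1232.

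[13] R. Liu, S. Pan, Y. Wu and X. Yang, *An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization*, arXiv:2209.09119.

[14] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, in Lecture Notes in Math. 1346, Springer, 1988, pp. 527–543.

[15] B. S. Mordukhovich, X. Yuan, S. Zeng and J. Zhang, *A globally convergent proximal Newton-type method in nonsmooth convex optimization*, Math. Program., 198 (2023), pp. 899–936.

[16] B. Osińska-Ulrych, G. Skalski and S. Spodzieja, *Effective Łojasiewicz gradient inequality and finite determinacy of non-isolated Nash function singularities*, arXiv:1812.04883, 2018.

[17] P. Tseng, *Approximation accuracy, gradient methods, and error bound for structured convex optimization*, Math. Program., 125 (2010), pp. 263–295.

[18] S. vom Dahl and C. Kanzow, *An inexact regularized proximal Newton method without line search*, arXiv:2404.02635, 2024.

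[19] M.-C. Yue, Z. Zhou and A. M.-C. So, *A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo–Tseng error bound property*, Math. Program., 174 (2019), pp. 327–358.

## Appendix A. Proof of Lemma 4.1

We may assume that $\Phi(\bar z)=0$, $\nabla\Phi(\bar z)=0$ and $\Phi\not\equiv0$. Choose a connected neighborhood $U$ of $\bar z$ on which no $Q_i$ vanishes and every critical point is a zero of $\Phi$. This is possible because $\Phi$ is constant on each of the finitely many local irreducible components of its critical set.

Let $X$ be the normalization of the closure of the graph of $z\mapsto[\nabla\Phi(z)]$ in $U\times\mathbb P^{p-1}$. The map $X\to U\times\mathbb P^{p-1}$ is finite. The projection $\pi:X\to U$ is proper and surjective, and it is biholomorphic over the noncritical points. We use the same symbols for functions on $U$ and their pullbacks.

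Over the chart where the $j$th homogeneous coordinate is nonzero, put $h:=\partial_j\Phi$. There all ratios $\partial_i\Phi/h$ are holomorphic. We show that $\Phi^M/h^{M+1}$ has no pole along any irreducible component $E$ of $\{h=0\}$.

Let $e$ be a generic point of $E$. Since $X$ is normal, both $X$ and $E$ are smooth at $e$. By finiteness, the map $E\to U\times\mathbb P^{p-1}$ is an immersion at $e$. Hence some $p-1$ of the functions $z_i$ and $\partial_i\Phi/h$ (the latter with $i\ne j$) restrict to coordinates on $E$. Call them $w$. Complete them to coordinates $(w,s)$ on $X$ in which $E=\{s=0\}$ and $h=s^\kappa$, where $\kappa\ge1$ is the order of $h$ along $E$.

The form $d\Phi=\sum_i\partial_i\Phi\,dz_i$ is divisible by $s^\kappa$, and $\Phi$ vanishes on $E$. Thus $\Phi$ has order at least $\kappa+1$ along $E$.

For small $\mu\ne0$, the system $w=w(e)$, $h=\mu$ has $\kappa$ isolated solutions near $e$. The projection $\pi$ sends them to distinct noncritical points of $U$. In the variables $z$, the system is equivalent to $p$ polynomial equations. Each has the form $z_i=\text{const}$ or $P_i=\text{const}\cdot Q_i$, and each index occurs at most once in the second form. By Bézout's inequality, the number of isolated solutions of $p$ polynomial equations in $\mathbb C^p$ is at most the product of their degrees [7, Section 12.3]. Therefore $\kappa\le\prod_iD_i\le M$.

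It follows that $M(\kappa+1)\ge(M+1)\kappa$, so $\Phi^M/h^{M+1}$ has no pole along $E$. A meromorphic function on a normal space with no pole in codimension one is holomorphic. Hence $|\Phi|^M\le C\|\nabla\Phi\|^{M+1}$ near each point of the compact fiber $\pi^{-1}(\bar z)$. Since $\pi$ is proper and surjective, the same inequality holds near $\bar z$. $\square$
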